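\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Local Power of Normality Tests in Autoregression:\\ a Short Proof by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Boldin stated the weak limit, under mixture alternatives, of the residual empirical process used to test a stationary $AR(p)$ sequence for normality. We give a short, complete proof of his theorem. Gaussian variables with small predictable shifts become i.i.d.\ after a change of measure, so the tightness of their empirical process follows from Donsker's theorem. All other estimates involve only first and second moments. The contaminating distribution function need only be continuous, rather than have a Lipschitz density.

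\medskip
AMS {\bf 2010 Subject Classification:} Primary 62G10; secondary 62M10, 62G30.

\section{Introduction}

This note concerns the Kolmogorov and omega-square tests for normality of the innovations in a stationary autoregression with unknown mean and coefficients. Both statistics are functionals of the empirical process of the residuals, and their local power is determined by the weak limit of this process.

Under the hypothesis, residual empirical processes in autoregression were studied in \cite{B82,B83}. For independent observations, the limits under close alternatives go back to \cite{Chib} and, with estimated parameters, to \cite{Durbin}. Close alternatives to a simple hypothesis in a zero-mean autoregression were treated in \cite{B19}. The theorem for the composite hypothesis of normality was stated by Boldin in \cite{B20}, where its proof is described as laborious and is deferred. The later paper \cite{B21} proves a related expansion in a model with outliers, but only at a fixed argument $x$. We know of no complete published proof of the theorem of \cite{B20}, so we compare our argument with the known methods for expansions of this kind.

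The hard part of those methods is uniformity in $x$; see \cite{KO,Bai,LW,CL}. It is obtained by a direct estimate of the supremum of a family of martingales. In \cite{KO} this is done by chaining with an exponential inequality. The shorter argument of \cite[Lemmas A.1--A.3]{CL} uses a grid whose mesh shrinks with $n$, Rosenthal's inequality at each node, summation of the resulting bounds over the grid, and oscillation estimates between the nodes. In the present problem such estimates would have to be carried out for an innovation law that depends on $n$.

We remove this part of the argument altogether. About $n^{1/2}$ innovations come from the contaminating law, and for them the Glivenko--Cantelli theorem is enough. What remains is the empirical process of shifted Gaussian variables. If the shifts are predictable, then under a suitable measure this process has \emph{exactly} the law of the classical empirical process. Hence it is tight, and it suffices to study it at one fixed $x$. No chaining, martingale maximal or higher-moment inequality, truncation, or grid depending on $n$ is needed. The method exploits the Gaussian hypothesis, and does not replace the general expansions just cited for other innovation laws.

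The individual devices are classical. The change of measure is the discrete Cameron--Martin--Girsanov formula. Transferring tightness along it is an instance of Le Cam's contiguity \cite{LeCam}. For nonrandom regression shifts, contiguity is used in this way in \cite{HS}, and it is combined with monotonicity in \cite{Jur}. The variance bound at fixed $x$ is standard; see \cite[Lemma 2.1]{B21}. So is the finite-net argument in Lemma 2 below; see \cite{Koul,Bai} and \cite[(2.3)--(2.5)]{CL}. Our contribution is to apply the change of measure to the predictable upper and lower bounds produced by that argument, after splitting off the contamination.

Section 2 fixes the notation, Section 3 states the theorem, and Section 4 proves it.

\section{The model and the test statistics}

We observe $v_{1-p},\dots,v_n$ from the stationary solution of
\begin{equation}\label{model}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\quad t\in\mathbb Z.
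\end{equation}
The $\e_t$ are i.i.d.\ with distribution function (d.f.) $G$, mean zero and finite variance. The constant $\nu$ and the vector $\bm\beta=(\beta_1,\dots,\beta_p)^T$ are unknown, and all zeros of $z^p-\beta_1z^{p-1}-\dots-\beta_p$ lie in the open unit disc. The centred sequence $u_t:=v_t-\E v_t$ satisfies
\begin{equation}\label{ma}
u_t=\sum_{j=1}^p\beta_ju_{t-j}+\e_t=\sum_{j\ge0}\gamma_j\e_{t-j},\qquad \sum_{j\ge0}|\gamma_j|<\infty,
\end{equation}
with $\gamma_j$ depending only on $\bm\beta$; see \cite[Ch.~5]{And}.

Let $\Phi$ and $\varphi$ be the standard normal d.f.\ and density. The hypothesis to be tested is
$$
H_0:\ G(x)=\Phi(x/\sigma_0)\quad\text{for some }\sigma_0>0.
$$
Given an estimator $\hat{\bm\beta}_n=(\hat\beta_{1n},\dots,\hat\beta_{pn})^T$, define
$$
\hat u_t:=v_t-n^{-1}\sum_{k=1}^nv_k,\qquad
\hat\e_t:=\hat u_t-\sum_{j=1}^p\hat\beta_{jn}\hat u_{t-j},
$$
$$
\hat G_n(x):=n^{-1}\sum_{t=1}^nI(\hat\e_t\le x),\qquad
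\hat s_n^2:=n^{-1}\sum_{t=1}^n\hat\e_t^2 .
$$
The residual empirical process and the two test statistics are
$$
\hat W_n(y):=n^{1/2}[\hat G_n(\hat s_n\Phi^{-1}(y))-y],\quad 0<y<1,
$$
$$
\hat D_n:=\sup_y|\hat W_n(y)|,\qquad \hat\omega_n^2:=\int_0^1\hat W_n^2(y)\,dy.
$$
Let $W$ be the centred Gaussian process with continuous paths and covariance
\begin{equation}\label{cov}
\begin{split}
\E W(\Phi(x))W(\Phi(x'))={}&\Phi(\min\{x,x'\})-\Phi(x)\Phi(x')\\
&-\varphi(x)\varphi(x')-\tfrac12xx'\varphi(x)\varphi(x').
\end{split}
\end{equation}
These processes, and the function $\delta$ below, are set to zero at $y=0$ and $y=1$. In the notation of \cite{B20}, $\hat W_n(y)=\hat u_n(\hat s_n\Phi^{-1}(y))$ and $W=u$.

\section{Statement of the problem and the main result}

We seek the limit of $\hat W_n$ under the alternative
$$
H_{1n}:\ G(x)=(1-n^{-1/2})\Phi(x/\sigma_0)+n^{-1/2}H(x).
$$
Here the d.f.\ $H$, the scale $\sigma_0$ and the vector $\bm\beta$ are fixed. The constant $\nu$ cancels from the residuals and may vary with $n$.

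\medskip
{\bf Condition (i).} $\int x\,dH(x)=0$ and $\sigma_H^2:=\int x^2\,dH(x)<\infty$.

\medskip
{\bf Condition (ii).} $H$ is continuous.

\medskip
Condition (i) is that of \cite{B20}. Condition (ii) is weaker than its counterpart there, which requires a Lipschitz derivative. The following statement therefore contains Theorem 1 of \cite{B20}.

\begin{Theorem}
Assume $H_{1n}$ with Conditions (i) and (ii), and let $\hat{\bm\beta}_n$ be any estimator for which $n^{1/2}(\hat{\bm\beta}_n-\bm\beta)=O_P(1)$ under $H_{1n}$. Then $\hat W_n$ converges weakly in $D[0,1]$ to $W+\delta$, where
$$
\delta(y):=H(\sigma_0\Phi^{-1}(y))-y+\frac12\Phi^{-1}(y)\varphi(\Phi^{-1}(y))\Big(\frac{\sigma_H^2}{\sigma_0^2}-1\Big).
$$
\end{Theorem}

The continuous mapping theorem now gives the limit laws that determine the local power.

\begin{Corollary}
With the same assumptions,
$$
\hat D_n\xrightarrow{d}\sup_y|W(y)+\delta(y)|,\qquad
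\hat\omega_n^2\xrightarrow{d}\int_0^1[W(y)+\delta(y)]^2dy.
$$
\end{Corollary}

Taking $H(x)=\Phi(x/\sigma_0)$ recovers the limit under $H_0$ from \cite{B83}. Taking $\bm\beta=\hat{\bm\beta}_n=\bm0$ gives the case of independent observations; cf.\ \cite{Durbin}. Neither special case is used in the proof.

The theorem cannot be deduced from the case $H_0$ by Le Cam's third lemma, because $H_{1n}$ need not be contiguous to $H_0$. For example, if $H$ is Student's law with three degrees of freedom, the probability of $\max_{1\le t\le n}\e_t>\log n$ tends to one under $H_{1n}$ and to zero under $H_0$. For this reason our change of measure acts on the Gaussian component only.

\section{Proof of Theorem 1}

Divide the observations by $\sigma_0$, keeping the same random vector $\hat{\bm\beta}_n$. This changes neither $\hat W_n$ nor $\delta$, so we assume $\sigma_0=1$. Realize the innovations as
\begin{equation}\label{split}
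\e_t=(1-z_t)\xi_t+z_t\eta_t,\quad t\in\mathbb Z,
\end{equation}
where all $\xi_t,\eta_t,z_t$ are independent, $\xi_t$ has d.f.\ $\Phi$, $\eta_t$ has d.f.\ $H$, and $z_t$ is a Bernoulli variable with mean $n^{-1/2}$. Put $\F_t:=\sigma\{\xi_k,\eta_k,z_k:k\le t\}$. Dependence on $n$ is often suppressed, and $C$ denotes constants independent of $n$ and $t$. Unmarked sums run over $t=1,\dots,n$. We write $\|f\|:=\sup_x|f(x)|$, and $Y_n(x)\approx Z_n(x)$ means $\|Y_n-Z_n\|\xrightarrow{P}0$.

Let $w_r(f):=\sup\{|f(x)-f(x')|:|\Phi(x)-\Phi(x')|<r\}$. Call a sequence of processes $Z_n(x)$, $x\in\mathbb R$, \emph{equicontinuous} if
$$
\lim_{r\to0}\limsup_{n\to\infty}P(w_r(Z_n)>c)=0\quad\text{for every }c>0.
$$
This property is preserved by sums and by $\approx$. It holds for $a_nf(x)$ whenever $a_n=O_P(1)$ and $f$ is continuous with finite limits at $\pm\infty$.

Besides the law of large numbers, the central limit theorem and the Glivenko--Cantelli theorem, we use two textbook facts.

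\begin{itemize}
\item[(A)] The sequence $\alpha_n(x):=n^{-1/2}\sum[I(\xi_t\le x)-\Phi(x)]$ is equicontinuous. This is the tightness part of Donsker's theorem for the i.i.d.\ uniform variables $\Phi(\xi_t)$ \cite[Theorem 16.4]{Bill}.
\item[(B)] Let $Z_n$ be equicontinuous and let $Z_n\circ\Phi^{-1}$ be random elements of $D[0,1]$ whose finite-dimensional distributions converge. Then $Z_n\circ\Phi^{-1}$ converges weakly in $D[0,1]$, and the limit has continuous paths \cite[Theorems 15.1 and 15.5]{Bill}.
\end{itemize}

For a vector of shifts $d=(d_1,\dots,d_n)$ set
\begin{align*}
S_n(x,d)&:=n^{-1/2}\sum[I(\xi_t-d_t\le x)-\Phi(x)],\\
R_n(x,d)&:=S_n(x,d)-\alpha_n(x)-\varphi(x)\,n^{-1/2}\sum d_t.
\end{align*}

\begin{Lemma}
If each $d_t$ is $\F_{t-1}$-measurable and $\sum\E d_t^2\le C$, then $R_n(x,d)\approx0$.
\end{Lemma}

\begin{proof}
Define a measure $Q$ by $dQ=L\,dP$, where
$$
L:=\prod_{t=1}^n\frac{\varphi(\xi_t-d_t)}{\varphi(\xi_t)}
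=\exp\Big(\sum d_t\xi_t-\frac12\sum d_t^2\Big).
$$
Since $\xi_t$ is independent of $\F_{t-1}$, for every $x_t\le\infty$ we have
$$
\E\Big[\frac{\varphi(\xi_t-d_t)}{\varphi(\xi_t)}I(\xi_t-d_t\le x_t)\,\Big|\,\F_{t-1}\Big]
=\int_{-\infty}^{x_t+d_t}\varphi(s-d_t)\,ds=\Phi(x_t).
$$
Conditioning successively on $\F_{n-1},\dots,\F_0$ shows that $Q$ is a probability under which $\xi_1-d_1,\dots,\xi_n-d_n$ are i.i.d.\ standard normal. Thus $S_n(\cdot,d)$ has under $Q$ the law that $\alpha_n$ has under $P$.

The terms $d_t\xi_t$ are orthogonal, so $\E|\log L|\le C_1:=C^{1/2}+C/2$. For any event $A$ and any $K>0$ we have $P(A)\le e^KQ(A)+P(L<e^{-K})$. In particular,
$$
P\big(w_r(S_n(\cdot,d))>c\big)\le e^KP\big(w_r(\alpha_n)>c\big)+C_1/K.
$$
Let $n\to\infty$, then $r\to0$, then $K\to\infty$. By (A), $S_n(\cdot,d)$ is equicontinuous. So is $R_n(\cdot,d)$, because $n^{-1/2}\sum\E|d_t|\le C^{1/2}$. For every fixed $m\ge2$,
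$$
\|R_n(\cdot,d)\|\le\max_{0<k<m}|R_n(\Phi^{-1}(k/m),d)|+w_{1/m}(R_n(\cdot,d)),
$$
so it remains to prove that $R_n(x,d)\xrightarrow{P}0$ for a fixed $x$.

Put $Y_t:=I(\xi_t\le x+d_t)-I(\xi_t\le x)$ and $q_t:=\Phi(x+d_t)-\Phi(x)$. Then
$$
\E(Y_t|\F_{t-1})=q_t,\qquad \E(Y_t^2|\F_{t-1})=|q_t|\le|d_t|,\qquad |q_t-\varphi(x)d_t|\le d_t^2,
$$
and
$$
R_n(x,d)=n^{-1/2}\sum(Y_t-q_t)+n^{-1/2}\sum(q_t-\varphi(x)d_t).
$$
By orthogonality, the first term has second moment at most $n^{-1}\sum\E|d_t|\le(C/n)^{1/2}$. The second has expected absolute value at most $Cn^{-1/2}$.
\end{proof}

Monotonicity extends this to shifts whose coefficients depend on the whole sample.

\begin{Lemma}
Let $X_t\in\mathbb R^{p+1}$ be $\F_{t-1}$-measurable with $\E|X_t|^2\le C$, and let $\tau_n=O_P(1)$ be arbitrary random vectors in $\mathbb R^{p+1}$. If $d_t=n^{-1/2}\tau_n^TX_t$, then $R_n(x,d)\approx0$.
\end{Lemma}

\begin{proof}
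Fix $M,r>0$ and a finite $r$-net $\mathcal T$ of the ball $\{|\tau|\le M\}$. Lemma 1 applies to each of the finitely many shifts
$$
d_t^{\tau,\pm}:=n^{-1/2}(\tau^TX_t\pm r|X_t|),\quad\tau\in\mathcal T.
$$
If $|\tau_n|\le M$, then some $\tau\in\mathcal T$ satisfies $d_t^{\tau,-}\le d_t\le d_t^{\tau,+}$ for all $t$. Since $S_n(x,d)$ is nondecreasing in each $d_t$ and $2\varphi\le1$, on this event
$$
\|R_n(\cdot,d)\|\le\max_{\tau\in\mathcal T,\,\pm}\|R_n(\cdot,d^{\tau,\pm})\|+r\,n^{-1}\sum|X_t|.
$$
Hence, for every $c>0$,
$$
\limsup_nP(\|R_n(\cdot,d)\|>2c)\le\limsup_nP(|\tau_n|>M)+rC^{1/2}/c.
$$
Let $r\to0$ and $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
\emph{Step 1: the residuals.} Let $\bar u:=n^{-1}\sum u_t$, so that $\hat u_t=u_t-\bar u$. By \eqref{ma},
$$
\hat\e_t=\e_t-d_t,\qquad d_t=n^{-1/2}\tau_n^TX_t,\qquad X_t:=(1,u_{t-1},\dots,u_{t-p})^T,
$$
$$
\tau_n:=n^{1/2}\Big(\big(1-\textstyle\sum_{j=1}^p\hat\beta_{jn}\big)\bar u,\ \hat\beta_{1n}-\beta_1,\dots,\hat\beta_{pn}-\beta_p\Big)^T.
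$$
By \eqref{ma} and Minkowski's inequality, both $\E u_t^2$ and $n\E\bar u^2$ are at most $(1+\sigma_H^2)(\sum_{j\ge0}|\gamma_j|)^2$. Thus $\E|X_t|^2\le C$ and $\tau_n=O_P(1)$, and Lemma 2 applies to $d$.

The pair $(\e_t,z_t)$ is independent of $\F_{t-1}$, and $\E\e_t=0$. Therefore
$$
\E\sum|X_t|^2=O(n),\qquad \E\Big|\sum\e_tX_t\Big|^2=O(n),\qquad \E\sum z_t|X_t|^2=O(n^{1/2}).
$$
Together with $\tau_n=O_P(1)$, these bounds give, respectively,
\begin{equation}\label{bounds}
\sum d_t^2=O_P(1),\qquad \sum\e_td_t=O_P(1),\qquad \rho_n:=\max_{1\le t\le n}z_t|d_t|\xrightarrow{P}0.
\end{equation}
Also, for $0\le j\le p$ the sum $\sum\hat u_{t-j}=\sum(u_{t-j}-u_t)$ telescopes to at most $2j$ terms. Hence
\begin{equation}\label{tele}
\sum\hat\e_t=O_P(1).
\end{equation}

\emph{Step 2: the contamination.} Conditionally on $\{z_t\}$, the pairs $(\xi_t,\eta_t)$ with $z_t=1$, $1\le t\le n$, form an i.i.d.\ sample from a fixed law. Its size $N=\sum z_t$ satisfies $n^{-1/2}N\xrightarrow{P}1$. By the law of large numbers and Condition (i),
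$$
n^{-1/2}\sum z_t(\eta_t-\xi_t)\xrightarrow{P}0,\qquad
n^{-1/2}\sum z_t(\eta_t^2-\xi_t^2)\xrightarrow{P}\sigma_H^2-1.
$$
Put $a_n:=n^{-1/2}\sum\xi_t$ and $b_n:=n^{-1/2}\sum(\xi_t^2-1)$; both are $O_P(1)$. From \eqref{split}--\eqref{tele} we obtain
\begin{align}
n^{-1/2}\sum d_t&=n^{-1/2}\sum\e_t+o_P(1)=a_n+o_P(1),\label{mean}\\
n^{1/2}(\hat s_n^2-1)&=n^{-1/2}\sum(\e_t^2-1)+o_P(1)=b_n+\sigma_H^2-1+o_P(1).\label{var}
\end{align}

The Glivenko--Cantelli theorem for the same sample gives
$$
F_n(x):=n^{-1/2}\sum z_tI(\eta_t\le x)\approx H(x).
$$
Moreover,
$$
F_n(x-\rho_n)\le n^{-1/2}\sum z_tI(\eta_t-d_t\le x)\le F_n(x+\rho_n).
$$
A continuous d.f.\ is uniformly continuous, so by \eqref{bounds} the middle expression is $\approx H(x)$. The same argument applies to $\xi_t$ and $\Phi$. By \eqref{split}, the process $Z_n(x):=n^{1/2}[\hat G_n(x)-\Phi(x)]$ satisfies the identity
$$
Z_n(x)=S_n(x,d)+n^{-1/2}\sum z_t\big[I(\eta_t-d_t\le x)-I(\xi_t-d_t\le x)\big].
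$$
Lemma 2 and \eqref{mean} now yield
\begin{equation}\label{exp}
Z_n(x)\approx\alpha_n(x)+a_n\varphi(x)+H(x)-\Phi(x).
\end{equation}
In particular, $Z_n$ is equicontinuous.

\emph{Step 3: the scale.} The first two derivatives of $\Phi(sx)$ with respect to $s$ are bounded on $\{s\ge1/2,\ x\in\mathbb R\}$. Taylor's formula and \eqref{var} therefore give
\begin{equation}\label{taylor}
n^{1/2}[\Phi(\hat s_nx)-\Phi(x)]\approx\tfrac12x\varphi(x)(b_n+\sigma_H^2-1).
\end{equation}
In particular $\Phi(\hat s_nx)\approx\Phi(x)$, and so $Z_n(\hat s_nx)\approx Z_n(x)$ by equicontinuity. Adding \eqref{exp} and \eqref{taylor}, we get
\begin{equation}\label{final}
\begin{split}
\hat W_n(\Phi(x))&=Z_n(\hat s_nx)+n^{1/2}[\Phi(\hat s_nx)-\Phi(x)]\\
&\approx\alpha_n(x)+a_n\varphi(x)+\tfrac12b_nx\varphi(x)+\delta(\Phi(x)).
\end{split}
\end{equation}
The right-hand side is equicontinuous, hence so is the left. Its first three terms add up to $n^{-1/2}\sum f_x(\xi_t)$, where
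$$
f_x(\xi):=I(\xi\le x)-\Phi(x)+\varphi(x)\xi+\tfrac12x\varphi(x)(\xi^2-1).
$$
For a standard normal $\xi$, the variables $1,\xi,\xi^2-1$ are orthogonal with second moments $1,1,2$, and
$$
\E\,\xi I(\xi\le x)=-\varphi(x),\qquad \E(\xi^2-1)I(\xi\le x)=-x\varphi(x).
$$
So $f_x(\xi)$ is $I(\xi\le x)$ minus its orthogonal projection onto their span. Consequently $\E f_x(\xi)=0$, and $\E f_x(\xi)f_{x'}(\xi)$ equals the right-hand side of \eqref{cov}. By \eqref{final} and the central limit theorem, the finite-dimensional distributions of $\hat W_n$ converge to those of $W+\delta$. Fact (B) completes the proof.
\end{proof}

\end{document}
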